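# Unimodal Thresholding Bandits: Searching Is as Hard as Detecting at a Known Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheshire, Ménard and Carpentier (2021) showed that fixed budget thresholding bandits with monotone or concave means have, up to constants, the error exponent of a single arm. They conjectured two rates for unimodal means. We determine how far their result extends, for an *arbitrary* family of possible gaps above the threshold. Our lower bound shows that finding an arm above threshold is at least as hard as a non-adaptive detection problem in which the location of these arms is known. An algorithm matches this bound up to a universal factor in the budget. It follows that the first conjecture is true and the second is false. When only the quantity in the second conjecture is known, we find the exact limit of the minimax error, which falls linearly to zero at an iterated logarithm threshold.

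## 1. Introduction

In the Thresholding Bandit Problem (*TBP*), a learner spends $T$ samples on $K$ arms and then has to name those whose mean exceeds a threshold. It errs if any arm is misclassified. We are interested in how the probability of error depends on the gaps between the means and the threshold.

**Monotone and concave constraints.** Cheshire, Ménard and Carpentier (2021), hereafter CMC, proved that under either constraint the error is at most $\exp(-cT\Delta_{\min}^2+C\log K)$, where $\Delta_{\min}$ is the smallest gap. They also showed that the order $T\Delta_{\min}^2$ is optimal. A natural way to strengthen this result is to weaken the constraint, and both kinds of sequence are unimodal.

**Unimodal constraint, *UTBP*.** Here the worst case regret is of order $\sqrt{K/T}$ (Cheshire et al., 2020), and CMC leave the problem dependent regime open. For problems with $M$ arms above threshold, with gaps $f_1,\dots,f_M$, their Appendix B.1 conjectures the first of the following rates and more tentatively proposes the second:

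$$\exp\Big(-\frac{MT\Delta_{\min}^2}{K}\Big),\qquad \exp\Big(-\frac{MT}{K}\Big(\frac1M\sum_{i\le M}f_i\Big)^2\Big).\tag{1}$$

The first is printed without the square, which we take to be a misprint.

**Contribution.** Suppose the gaps above threshold dominate some member of a known family $\mathcal F$. Now imagine an observer who is told where these arms would be, spreads $N$ samples evenly over all arms, and only has to decide whether they are present. We prove that, for every $\mathcal F$, the optimal budget of the *UTBP* is, up to universal constants, the budget of this observer plus the budget of the monotone problem. In this sense adaptive sampling is worth exactly as much as knowing the location.

For a single vector $f$, the exponent is $T\min(\Delta_{\min}^2,\|f\|_2^2/K)$. If the learner knows only that the second exponent in (1) is at least $2\alpha\log\log K$, the minimax error tends to $(1-\alpha)_+$, in a regime specified below.

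**Related work.** Tánczos and Castro (2013) study adaptive recovery of an interval of known length and height under an expected budget. For best arm identification in unimodal bandits, Poiani et al. (2024) use a single spike to show that a cost linear in $K$ is unavoidable. Fixed budget guarantees for that task are given by Ghosh et al. (2023) and Balagopalan et al. (2026). They depend on differences between means, which can vanish in our setting.

Non-adaptive Gaussian detection has a large literature, see Addario-Berry et al. (2010) and Wei et al. (2019). An iterated logarithm price for an unknown scale appears in Spokoiny (1996). We know of no earlier equivalence between such tests and adaptive search.

**Organisation of the paper.** Section 2 fixes notation, Section 3 states the bounds, Section 4 gives the algorithm and Section 5 discusses the results. Proofs are in the appendices.

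## 2. Setting

**Problem formulation.** There are $K\ge8$ Gaussian arms with a common known variance. We normalise so that arm $k$ has law $\mathcal N(\mu_k,1)$ and the threshold is $0$. The means are *unimodal*: non-decreasing up to some index and non-increasing from there on. We write $v=(\mu)_+$ for the vector of positive parts and $v^*$ for its non-increasing rearrangement. The letters $c,C$ denote positive universal constants, and $G$ is a standard Gaussian vector.

**Problem classes.** Fix $\Delta>0$. A *gap vector* is a non-zero, non-increasing $f\in\mathbb R^K$ with entries in $\{0\}\cup[\Delta,\infty)$. For a non-empty family $\mathcal F$ of gap vectors, let

$$\mathcal U(\mathcal F)=\{\mu\text{ unimodal}:\ \min_k|\mu_k|\ge\Delta,\ \ v^*\ge f\text{ for some }f\in\mathcal F\}.$$

**Strategy and minimax error.** A strategy makes at most $T$ adaptive, possibly randomised, pulls and returns a set $\hat S$. We study

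$$e_T^*(\mathcal F)=\inf_{\text{strategies}}\ \sup_{\mu\in\mathcal U(\mathcal F)}\mathbb P_\mu\big(\hat S\ne\{k:\mu_k>0\}\big).$$

**Detection exponent.** For a finitely supported probability $\pi$ on $\mathbb R^N$, set

$$\Lambda_\pi(y)=\sum_\theta\pi(\theta)e^{\langle\theta,y\rangle-\|\theta\|_2^2/2},\qquad D(\pi)=-\mathbb E\log\Lambda_\pi(G).$$

Thus $D(\pi)$ is the Kullback–Leibler divergence $\mathrm{KL}(P,Q)$, where $P$ is the law of $G$ and $Q$ is the law of $\theta+G$ with $\theta\sim\pi$.

Reading $f$ at $N$ evenly spaced points gives the vector $f^N=(f_{\lceil tK/N\rceil})_{t\le N}$. The *detection exponent* of $\mathcal F$ is

$$I_N(\mathcal F)=\inf\big\{D(\pi):\ \pi\text{ finitely supported on }\{f^N:f\in\mathcal F\}\big\}.$$

This quantity involves neither adaptive sampling nor an unknown location.

## 3. Minimax rates

### 3.1 Arbitrary families of gaps

We begin with the lower bound, proved in Appendix B.

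**Theorem 1.** *Suppose each $f\in\mathcal F$ has at most $K/4$ non-zero entries. For all $T\ge1$,*

$$e_T^*(\mathcal F)\ge\max\Big\{\frac1{64}e^{-4I_{128T}(\mathcal F)},\ \ \frac14e^{-2T\Delta^2},\ \ 1-\frac{T\Delta^2/2+\log2}{\log(3K/4)}\Big\}.$$

The first term is the new one. The other two are already present in the monotone problem. The upper bound is proved in Appendix C.

**Theorem 2.** *For every $\mathcal F$ and $T\ge2048\log K$, the algorithm PD-UTB of Section 4 has error at most*

$$C\exp\big(-c\,I_{\lfloor T/2048\rfloor}(\mathcal F)\big)+C\exp(-cT\Delta^2+C\log K)$$

*on every problem in $\mathcal U(\mathcal F)$.*

To combine the two, let $T^*(\delta)$ be the least $T$ with $e_T^*(\mathcal F)\le\delta$. Let $N^*(\delta)$ be the least $N$ with $I_N(\mathcal F)\ge\log(1/\delta)$.

**Corollary 3.** *Let $\mathcal F$ be as in Theorem 1 and let $\Delta\le1$. For all $\delta$ below a universal constant,*

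$$T^*(\delta)\asymp N^*(\delta)+\frac{\log(K/\delta)}{\Delta^2},$$

*with constants that do not depend on $\mathcal F$, $K$, $\Delta$ or $\delta$.*

### 3.2 A single vector of gaps

**Corollary 4.** *Let $f$ have $M\le K/4$ non-zero entries. If $T\ge CK$, $T\Delta^2\ge C\log K$ and $T\|f\|_2^2\ge CK$, then*

$$-\log e_T^*(\{f\})\asymp T\min\Big(\Delta^2,\frac{\|f\|_2^2}{K}\Big).\tag{2}$$

*The same holds for $1$-sub-Gaussian arms. Moreover, for Gaussian arms and $T\ge CK$, one strategy that is told nothing about the gaps has error at most*

$$C\exp\big(-cT\min(\Delta_{\min}^2,\|v\|_2^2/K)+C\log K\big)$$

*on every unimodal problem.*

So the one-armed rate of CMC extends to these classes precisely when $\|f\|_2^2\gtrsim K\Delta^2$.

Taking $f_1=\dots=f_M=\Delta$ confirms the first rate in (1). For the second, take $M=\lfloor\sqrt K\rfloor$, $f_1=\sqrt K\Delta$ and $f_2=\dots=f_M=\Delta$. The proposed exponent is of order $T\Delta^2/\sqrt K$, while the true one is of order $T\Delta^2$.

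### 3.3 Unknown number of arms above threshold

One might still hope that the second rate in (1) is a valid upper bound for a learner who does not know $f$. Let $\mathcal F_\rho$ be the family of all gap vectors with

$$M\Big(\frac1M\sum_{i\le M}f_i\Big)^2\ge\rho^2,$$

where $M$, the number of non-zero entries, is arbitrary. The proposed rate is then $\exp(-T\rho^2/K)$.

**Theorem 5.** *Let $K\to\infty$ with $T/K\to\infty$, $T\Delta^2/\log K\to\infty$ and $\Delta\le\rho K^{-1/4}$. If*

$$\frac{T\rho^2}{2K\log\log K}\to\alpha\in[0,\infty),\qquad\text{then}\qquad e_T^*(\mathcal F_\rho)\to(1-\alpha)_+.$$

The proof is in Appendix E. For $\alpha>0$, the choice $\Delta=\rho K^{-1/4}$ meets both conditions on $\Delta$. When $0<\alpha<1$ the proposed rate tends to zero, yet every strategy fails on some problem with probability at least $1-\alpha-o(1)$.

## 4. An optimal algorithm in the problem dependent regime

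As in Cheshire et al. (2020) and CMC, we first find one arm above threshold and then run two monotone searches. The new part is the first stage.

**Detectors.** Write $y\preceq y'$ if $\sum_{i\le j}y_i\le\sum_{i\le j}y_i'$ for all $j$. A *detector* is a convex, $1$-Lipschitz function $\Psi:\mathbb R^N\to\mathbb R$ that is non-decreasing for $\preceq$. Its *drift* is

$$m_\Psi(\theta)=\mathbb E\Psi(\theta+G)-\mathbb E\Psi(G).$$

The drift is itself a detector, and it vanishes at $0$. Every family has a detector whose drift reflects its detection exponent.

**Lemma 6.** *For all $\mathcal F$ and $N$, some detector satisfies $m_\Psi(\sqrt2f^N)\ge\sqrt{I_N(\mathcal F)/2}-4$ for every $f\in\mathcal F$.*

**Scores.** Arms far below threshold could mask a signal. We therefore let the detector stop reading at any point. For $\ell\le N$, define

$$\psi(y_1,\dots,y_\ell)=\max_{0\le j\le\ell}\ \mathbb E\Psi(y_1,\dots,y_j,G_{j+1},\dots,G_N)-\mathbb E\Psi(G).$$

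The *normalised sum* of $s$ samples is their sum divided by $\sqrt s$.

> **Algorithm 1: Sieve.** Input: an ordered list of $N$ arms, a detector $\Psi$ and an integer batch size $n\ge1$.
>
> For $r=0,1,\dots$, let $N_r$ be the length of the current list, $w_r=\lceil N_r/2^{14}\rceil$ and $n_r=64n\,2^{10r}$.
> 1. Call each position that is a multiple of $w_r$ a *candidate*. Pull it $w_rn_r$ times. Its *index* is $2^{-r}$ times the normalised sum.
> 2. If $w_r=1$, stop and return the candidate with the largest index over all rounds.
> 3. Pull each position $x$ another $n_r$ times, with normalised sum $Y_x$. Its *score* is the larger of $\psi(Y_x,Y_{x+1},\dots)$ and $\psi(Y_x,Y_{x-1},\dots)$. Each window stops after $w_r$ entries or at the end of the list.
> 4. Keep the $4w_r$ positions with the largest scores, in their original order.

Elimination with geometrically decreasing budgets is familiar from Even-Dar et al. (2002) and Haupt et al. (2011). Here an arm is judged by its neighbours in the surviving list, whose means remain unimodal.

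**Proposition 7.** *Suppose the list has unimodal means, with sorted positive parts $v^*$. Sieve uses at most $256nN$ pulls. It returns an arm with positive mean, except with probability at most*

$$2^{18}\exp\big(-m_\Psi(\sqrt n\,v^*)^2/2^{21}\big).$$

For the second stage we use the following result of CMC (Section 3.2, together with the remark on relaxing monotonicity in Section 4.1). Suppose the arms are $1$-sub-Gaussian and all arms below threshold precede all arms above it. Then their algorithm PD-MTB, with budget $T>36\log K$, has error at most

$$\exp(-cT\Delta_{\min}^2+C\log K).\tag{3}$$

> **Algorithm 2: PD-UTB.**
> 1. Set $N=\lfloor T/2048\rfloor$. Run Sieve on the list $(\lceil tK/N\rceil)_{t\le N}$, with $n=2$ and the detector of Lemma 6. Call the output $\hat k$.
> 2. Run PD-MTB with budget $\lfloor T/4\rfloor$ on each of the lists $(\min(k,\hat k))_{k\le K}$ and $(\max(K+1-k,\hat k))_{k\le K}$.
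> 3. Return the arms that either run declares above threshold.

An arm may appear several times in a list. Each appearance receives its own samples.

## 5. Discussion

**Comparison of rates.** The table gives the order of $-\log e_T^*$ for large enough $T$.

| Constraint | Exponent | Source |
|---|---|---|
| Monotone or concave | $T\Delta^2$ | CMC |
| Unimodal, $M$ arms above threshold | $TM\Delta^2/K$ | Corollary 4 |
| Unimodal, gaps at least $f$ | $T\min(\Delta^2,\sum_if_i^2/K)$ | Corollary 4 |

Our hard problems are flat below the threshold. Concavity forbids this, which is why the concave case has no search term.

**Problem classes and optimality.** One should not expect a closed form for $I_N$ in general. For $\omega\in\mathbb R_+^d$, consider the vector $\sum_{j\le d}\omega_j2^{-j}\mathbf 1_{[1,4^j]}$. This linear map has Gram matrix $(2^{-|j-k|})_{j,k}$, whose spectrum lies in $[1/3,3]$. So every Gaussian testing problem with finitely many non-zero, non-negative alternatives, in dimension $d\le\log_4(K/4)$, arises from some $\mathcal F$ up to bounded distortion.

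**Limitations.** Theorem 2 assumes Gaussian noise of known variance, and its constants are not practical. The general detector comes from a minimax argument, although those used for Corollary 4 and Theorem 5 are explicit. Our classes give the learner no information on the means below threshold beyond the gap $\Delta$. Such information can make the search easier.

## Appendix A. Gaussian tools

Let $\gamma$ be the law of $G$ and $\Phi$ the standard normal distribution function. We use four known facts.

- **(G1)** If $F$ is $1$-Lipschitz, then $\mathbb Ee^{s(F(G)-\mathbb EF(G))}\le e^{s^2/2}$ for all real $s$ (Boucheron et al., 2013, Theorem 5.5).
- **(G2)** If $A$ is convex, then $y\mapsto\Phi^{-1}(\gamma(A-y))$ is concave. This is a case of the inequality of Ehrhard (1983).
- **(G3)** If $0<\gamma(A)<1$, the same function is $1$-Lipschitz. This follows from the Neyman–Pearson lemma, and it underlies randomised smoothing (Cohen et al., 2019).
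- **(G4)** If $F$ is convex and integrable, then $\mathbb P(F(G)\le\mathbb EF(G))\ge1/2$ (Kwapień, 1994).

Data processing and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give, for any $[0,1]$-valued $\varphi$,

$$\mathbb E_P\varphi\ge\tfrac12\quad\Longrightarrow\quad\mathbb E_Q\varphi\ge\tfrac14e^{-2\mathrm{KL}(P,Q)}.\tag{4}$$

**Lemma 8.** *The set $A_\pi=\{y:\log\Lambda_\pi(y)\le-D(\pi)\}$ is convex, and*

$$\gamma(A_\pi)\ge\tfrac12,\qquad\sum_\theta\pi(\theta)\,\mathbb P(\theta+G\in A_\pi)\le e^{-D(\pi)}.$$

*Proof.* The function $\log\Lambda_\pi$ is convex and has mean $-D(\pi)$ under $\gamma$. This gives convexity of $A_\pi$ and, by (G4), the first bound. The sum equals $\int_{A_\pi}\Lambda_\pi\,d\gamma$, which gives the second. ∎

## Appendix B. Proof of the lower bound

### Step 1: From a strategy to a non-adaptive test

Fix $\kappa>0$ and integers $0=m_0<m_1<\dots<m_d\le K$. Put $K'=K-m_d+1$. For a location $x\le K'$, *block* $j$ is the set of arms $[x+m_{j-1},x+m_j)$. For $h\in\mathbb R_+^d$, let $\mathbb P_{x,h}$ refer to the problem with mean $-\Delta+h_j$ on block $j$ and $-\Delta$ elsewhere. Let $\mathbb P_0$ refer to the problem with all means $-\Delta$.

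Let $R_h$ be the law of a table of independent entries, whose row $j$ holds $\lfloor\kappa m_j\rfloor$ variables with law $\mathcal N(h_j,1)$. We set $\min\emptyset=\infty$.

**Lemma 9.** *For every strategy with budget $T$, there are a location $x$ and a $[0,1]$-valued function $\varphi$ of the table such that*

$$\mathbb E_{R_0}\varphi\ge1-\frac{1+T/\kappa}{K'},\qquad\mathbb P_{x,h}(\min\hat S\ne x)\ge\mathbb E_{R_h}\varphi\quad\text{for all }h.$$

*Proof.* Call $x$ *crowded* if some interval of arms $[x,x+m)$ receives more than $\kappa m$ pulls.

In any run, at most $T/\kappa$ locations are crowded. This is the one-sided Hardy–Littlewood maximal inequality. To see it, take the leftmost crowded location with a witnessing interval, then the first crowded location beyond that interval, and so on. These intervals are disjoint and cover all crowded locations, and their total length is at most $T/\kappa$.

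At most one location equals $\min\hat S$. By averaging, some $x\le K'$ satisfies

$$\mathbb P_0(x\text{ is not crowded and }\min\hat S\ne x)\ge1-(1+T/\kappa)/K'.$$

Now simulate the strategy from the table. Answer a pull in block $j$ with the next unused entry of row $j$, minus $\Delta$. Answer any other pull with a fresh $\mathcal N(-\Delta,1)$ variable. Abort if a required entry is missing.

Let $\varphi$ be the probability, given the table, that the run completes with $\min\hat S\ne x$. Under $R_h$ the simulation agrees with a run under $\mathbb P_{x,h}$ until it aborts, which gives the second claim. A run in which $x$ is not crowded never aborts, which gives the first. ∎

### Step 2: The hard problems

Take $\kappa=8T/K$ and $m_j=2^j-1$, where $d$ is the largest integer with $2^{d-1}\le K/4$. Then $K'\ge K/2$, so $\mathbb E_{R_0}\varphi\ge1/2$. For $f\in\mathcal F$, put

$$h_j^f=(f_{2^{j-1}}+\Delta)\,\mathbf 1\{f_{2^{j-1}}>0\}\le2f_{2^{j-1}}.$$

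The corresponding means equal $-\Delta$ before $x$, and they are non-increasing from $x$ on. All gaps are at least $\Delta$. The sorted positive parts dominate $f$, since they equal $f_{2^{j-1}}$ at the ranks $2^{j-1}\le i<2^j$. So the problem lies in $\mathcal U(\mathcal F)$, and its first arm above threshold is $x$.

Fix a finitely supported prior on $\mathcal F$. Let $\pi'$ be the induced law of the mean vector of the table. By Lemma 9 and (4), the worst case error of the strategy is at least

$$\tfrac14e^{-2D(\pi')}.\tag{5}$$

### Step 3: Comparison with the even design

Let $N=128T$, and let $\pi$ be the law of $f^N$ under the same prior. Number the entries of the table row by row. If entry $s$ lies in row $j$, then $s\le\kappa2^{j+1}$. Hence $4sK/N\le2^{j-1}$, and in particular $4s\le N$.

Given $Y\in\mathbb R^N$, build a table $X$ by setting $X_s=\frac12(Y_{4s-3}+\dots+Y_{4s})$. If $Y=G$, then $X$ has law $R_0$. If $Y=f^N+G$, then $X$ has independent entries of unit variance, with means at least $2f_{2^{j-1}}\ge h_j^f$ in row $j$.

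Since $\pi'$ is supported on non-negative vectors, the set $A_{\pi'}$ is stable under decreasing any coordinate. By Lemma 8, the event $\{X\in A_{\pi'}\}$ therefore has probability at least $1/2$ under pure noise, and at most $e^{-D(\pi')}$ under the mixture. So (4) yields

$$e^{-D(\pi')}\ge\tfrac14e^{-2D(\pi)}.$$

Inserting this in (5) and optimising over the prior gives the first term of Theorem 1.

### Step 4: The monotone terms

Take $f\in\mathcal F$ with $M$ non-zero entries. Consider the $K-M+1\ge3K/4$ problems

$$(f_1,\dots,f_M,\Delta,\dots,\Delta,-\Delta,\dots,-\Delta).$$

They all lie in $\mathcal U(\mathcal F)$ and have distinct answers. For two consecutive ones, the laws of the history have divergence at most $2T\Delta^2$. The Bretagnolle–Huber inequality gives the second term. Each of these laws has divergence at most $T\Delta^2/2$ relative to the law under $(f_1,\dots,f_M,0,\dots,0)$. Fano's inequality gives the third term. ∎

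## Appendix C. Proofs relating to the upper bound

### Proof of Lemma 6

The detectors with $\Psi(0)=0$ form a convex set, which is compact for locally uniform convergence. The map $\Psi\mapsto m_\Psi(\theta)$ is affine, and it is continuous by dominated convergence. By the minimax theorem (Fan, 1953), it is enough to find, for each finitely supported $\pi$ on $\{f^N:f\in\mathcal F\}$, a detector with

$$\sum_\theta\pi(\theta)\,m_\Psi(\sqrt2\theta)\ge\sqrt{D(\pi)/2}-4.\tag{6}$$

Additive constants do not affect the drift. If $D(\pi)=0$, take $\Psi=0$. Otherwise $0<\gamma(A_\pi)<1$ by Lemma 8, and we set

$$\Psi(y)=-\Phi^{-1}\big(\gamma(\sqrt2A_\pi-y)\big).$$

This function is convex by (G2) and $1$-Lipschitz by (G3). Each $\theta$ in the support of $\pi$ is non-negative and non-increasing, so Abel summation shows that $\Lambda_\pi$ is non-decreasing for $\preceq$. The same then holds for $\Psi$, which is therefore a detector.

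Adding two independent Gaussian vectors gives

$$\mathbb E\,\Phi\big(-\Psi(\sqrt2\theta+G)\big)=\mathbb P(\theta+G\in A_\pi)=:p_\theta.\tag{7}$$

Let $Z$ be an independent standard normal variable. At $\theta=0$, (7) says that $\mathbb P(\Psi(G)+Z\le0)\ge1/2$. The variable $\Psi(G)+Z$ is a $\sqrt2$-Lipschitz function of $(G,Z)$, so (G1) forces $\mathbb E\Psi(G)\le2$.

By Lemma 8 and Markov's inequality, $p_\theta\le2e^{-D(\pi)}$ on a set of $\pi$-mass at least $1/2$. Fix such a $\theta$, and let $m=m_\Psi(\sqrt2\theta)\ge0$. By (G1), $\Psi(\sqrt2\theta+G)\le m+4$ with probability at least $1/2$. So (7) gives

$$2e^{-D(\pi)}\ge\tfrac12\Phi(-m-4)\ge\frac{1}{2\sqrt{2\pi}}e^{-(m+5)^2/2}.$$

Hence $m\ge\sqrt{2D(\pi)}-8$. The drift is non-negative on the rest of the support, and (6) follows. ∎

### Proof of Proposition 7

If $w_r\ge2$, then $N_{r+1}=4w_r\le2^{-11}N_r$. Round $r$ thus uses at most $2n_rN_r\le128nN2^{-r}$ pulls, which proves the budget claim.

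For the error, we track a norm of the positive means. We show that each round either contains a good candidate or, with high probability, doubles our lower bound on that norm.

**Step 1: A norm adapted to the problem.** Put $\theta^0=\sqrt n\,v^*$ and $a=m_\Psi(\theta^0)$. We may assume $a>0$. Let $g$ be a subgradient of $m_\Psi$ at $\theta^0$.

The Lipschitz property gives $\|g\|_2\le1$. Monotonicity for $\preceq$, applied in the directions $-e_i$ and $e_{i+1}-e_i$, shows that $g$ is non-negative and non-increasing. Convexity and $m_\Psi(0)=0$ give $S:=\langle g,\theta^0\rangle\ge a$.

Padding short vectors with zeros, define

$$\|y\|_g=\sum_ig_i|y|_i^*=\max_{\text{permutations }\sigma}\sum_ig_i|y_{\sigma(i)}|.$$

This is a norm. It is monotone in the $|y_i|$ and is at most $\|y\|_2$.

**Step 2: Behaviour of the score.** Let $\lambda\ge1$ and $\varepsilon_\lambda=e^{-\lambda^2a^2/32}$. Let $Y=\theta+G$ be a window. We claim:

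- (i) If $\theta$ is non-increasing and $\|\theta_+\|_g\ge\lambda S$, then $\mathbb P(\psi(Y)\le\lambda a/2)\le\varepsilon_\lambda$.
- (ii) If $\|\theta_+\|_2\le\lambda a/4$, then $\mathbb P(\psi(Y)>\lambda a/2)\le\varepsilon_\lambda$.

For (i), convexity and the subgradient inequality give

$$m_\Psi(\theta_+)\ge\lambda\,m_\Psi(\theta_+/\lambda)\ge\lambda\big(a+\langle g,\theta_+/\lambda-\theta^0\rangle\big)\ge\lambda a.$$

In the definition of $\psi$, choose $j$ to be the number of positive entries of $\theta$. The resulting term is a $1$-Lipschitz function of $Y$ with mean $m_\Psi(\theta_+)$. Now apply (G1).

For (ii), monotonicity and the Lipschitz property give $\psi(Y)\le\psi(G)+\lambda a/4$. The variable $\psi(G)$ is a running maximum of the Doob martingale of $\Psi(G)-\mathbb E\Psi(G)$. Doob's inequality and (G1) give $\mathbb P(\psi(G)\ge t)\le e^{-t^2/2}$ for $t>0$. Take $t=\lambda a/4$.

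**Step 3: One round.** Condition on the list at round $r$. Write $\lambda=2^r$ and $w=w_r$. Let $z$ be $\sqrt{n_r}$ times the vector of means of the list, which is unimodal. Assume the invariant

$$\|z_+\|_g\ge8\lambda S,\tag{8}$$

which holds at $r=0$.

Starting from the mode and repeatedly adding the larger neighbour gives an interval $J$ that holds $w$ largest entries of $z$. Let $b=(\min_Jz)_+$. There are two cases.

*Case A: $b\sqrt{N_r}\ge\lambda a/4$.* The interval $J$ contains a candidate. Its expected index is at least $b\sqrt w/\lambda\ge a/2^9$.

*Case B: $b\sqrt{N_r}<\lambda a/4$.* If $w=1$, then $\|z_+\|_g\le\|z_+\|_2\le b\sqrt{N_r}$, which contradicts (8). So $w\ge2$ and the algorithm continues. The part of $z_+$ outside $J$ has Euclidean norm at most $\lambda a/4$, so $\|z_+\mathbf 1_J\|_g\ge4\lambda S$.

Call a position *high* if its score exceeds $\lambda a/2$. At most $3w$ positions have a window that meets $J$. By (ii), each other position is high with probability at most $2\varepsilon_\lambda$. By Markov's inequality, fewer than $w$ of them are high, except with probability $2^{15}\varepsilon_\lambda$. In that event every high position is kept.

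Split $J$ at the mode into two monotone runs. The positive part of one run has norm at least $2\lambda S$. By symmetry, suppose it is the right one, with positive parts $y_1\ge\dots\ge y_q$. Let $p$ be the last index with $\|(y_p,\dots,y_q)\|_g\ge\lambda S$. The triangle inequality gives

$$\sum_{i\le p}g_iy_i=\|(y_1,\dots,y_p)\|_g\ge\lambda S.$$

For each $i\le p$, the rightward window of the $i$-th position of the run has non-increasing means and covers the positions of $y_p,\dots,y_q$. By (i), that position is high except with probability $\varepsilon_\lambda$. By Markov's inequality, the high positions carry at least half of the sum above, except with probability $2\varepsilon_\lambda$.

If neither exception occurs, the kept part of $z_+$ has norm at least $\lambda S/2$. Since $\sqrt{n_{r+1}/n_r}=32$, the invariant (8) holds at round $r+1$.

**Step 4: The output.** Case B cannot occur in the last round. So, barring the exceptions above, some round is in Case A.

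Each round has at most $2^{14}$ candidates. An index from round $r$ deviates from its mean by $a/2^{10}$ or more with probability at most $2\exp(-4^ra^2/2^{21})$. If no index does so, the largest index exceeds $a/2^{10}$ and belongs to an arm with positive mean.

The total failure probability is therefore at most $2^{17}\sum_{r\ge0}\exp(-4^ra^2/2^{21})$. This gives the claim when $a^2\ge2^{21}$, and the claim is trivial otherwise. ∎

### Proof of Theorem 2

The list $(\lceil tK/N\rceil)_{t\le N}$ has unimodal means. For each $m$, some set of $m$ best arms forms an interval, and this interval occupies at least $\lfloor mN/K\rfloor$ positions of the list. Taking $m=\lceil tK/N\rceil$ shows that the sorted positive means of the list dominate $f^N$ whenever $v^*\ge f$.

By Lemma 6 and Proposition 7, Sieve uses at most $T/4$ pulls and fails with probability at most $Ce^{-cI_N(\mathcal F)}$. If $\mu_{\hat k}>0$, then in both lists of step 2 the negative arms precede the positive ones. Together these lists contain every arm. Applying (3) twice finishes the proof. ∎

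## Appendix D. Proofs of the corollaries

**Corollary 3.** Assume $\log(1/\delta)\ge128$.

Suppose $e_T^*\le\delta$. The last two terms of Theorem 1 give $T\ge c\Delta^{-2}\log(K/\delta)$. A majority vote over nine independent runs gives $e^*_{9T}\le2^7\delta^5$. The first term of Theorem 1 then gives $I_{1152T}\ge\log(1/\delta)$, so $N^*(\delta)\le1152T$.

Conversely, let $N=N^*(\delta)$. Lemma 6 and convexity give, for $\lambda\ge1$,

$$m_\Psi(\lambda\sqrt2f^N)\ge\lambda\sqrt{\log(1/\delta)/8}.$$

Run Sieve on the list $(\lceil tK/N\rceil)_{t\le N}$ with batch size $2\lambda^2$, where $\lambda=2^{13}$. It uses at most $CN$ pulls and fails with probability at most $\delta/2$. By (3), a further $C\Delta^{-2}\log(K/\delta)$ pulls suffice for the two monotone searches. ∎

**Corollary 4.** Since $f$ is non-increasing,

$$I_N(\{f\})=\tfrac12\|f^N\|_2^2\le\frac{N\|f\|_2^2}{2K}.$$

So Theorem 1 gives the lower bound on the error.

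The search term is in fact already forced by the exact translates of $f$ on a background $-\Delta$. At least $K-M$ locations satisfy $\mathbb P_0(\min\hat S\ne x)\ge1/2$. The divergences from $\mathbb P_0$ to the translates sum to at most $2T\|f\|_2^2$. By (4), some translate has error at least $\frac14\exp(-4T\|f\|_2^2/(K-M))$. This covers the class with exactly $M$ arms above threshold.

For the upper bounds, run Sieve on all $K$ arms with $n=\lfloor T/(1024K)\rfloor$, and finish as in PD-UTB.

If $f$ is known, take $\Psi(y)=\langle f,y\rangle/\|f\|_2$. Its drift at $\sqrt n\,v^*$ is at least $\sqrt n\|f\|_2$, which gives (2). For this detector, $\psi$ is a maximum of weighted partial sums. All tail bounds in the proof of Proposition 7 then hold for sub-Gaussian noise as well.

If $f$ is unknown, let $\Psi(y)$ be the maximum of $\langle g,y\rangle$ over non-negative, non-increasing $g$ with $\|g\|_2\le1$. The projection of $G$ on the monotone cone has expected squared norm $\sum_{i\le K}1/i$ (Amelunxen et al., 2014). So $\mathbb E\Psi(G)\le\sqrt{1+\log K}$, and the drift is at least $\sqrt n\|v\|_2-\sqrt{1+\log K}$. Proposition 7 and (3) give the last claim. ∎

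## Appendix E. Proof of Theorem 5

Write $L=\log K$ and $\|v\|_{\rm sc}=\max_mm^{-1/2}\sum_{i\le m}v_i^*$. Every problem in $\mathcal U(\mathcal F_\rho)$ has $\|v\|_{\rm sc}\ge\rho$.

### Lower bound

We may assume $\alpha<1$. Fix $p\in(\alpha,1)$ and an integer $B\ge2$ with $\alpha<p(1-B^{-1/2})^2$. Apply Lemma 9 with

$$\kappa=\frac{T}{pK},\qquad m_j=B^j,\qquad d=\lfloor\tfrac14\log_BK\rfloor.$$

Then $\mathbb E_{R_0}\varphi\ge1-p-o(1)$.

For $j\le d$, consider the problem with mean $\rho B^{-j/2}$ on $[x,x+B^j)$ and $-\Delta$ elsewhere. Since $\Delta\le K^{-1/8}\rho B^{-j/2}$, it lies in $\mathcal U(\mathcal F_\rho)$. Let $u_j$ be the mean vector of its table. Then

$$0\le\langle u_j,u_k\rangle\le(1+K^{-1/8})^2\,\frac{\kappa\rho^2}{1-1/B}\,B^{-|j-k|/2}.$$

Summing over $k$ bounds the operator norm of this Gram matrix by

$$z^2:=\frac{(1+K^{-1/8})^2\,\kappa\rho^2}{(1-B^{-1/2})^2}.$$

Since $\log d\sim\log L$, there is a fixed $\epsilon\in(0,1)$ such that $z^2\le2(1-\epsilon)\log d$ for large $K$.

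Let $U$ be the matrix with columns $u_j/z$, so that its operator norm is at most $1$. The random map $X\mapsto UX+(\mathrm{Id}-UU^\top)^{1/2}G$ sends $\mathcal N(0,\mathrm{Id}_d)$ to $R_0$. It sends $\mathcal N(ze_j,\mathrm{Id}_d)$ to the law of the $j$-th table. So the total variation distance between $R_0$ and the uniform mixture of the $d$ table laws is at most $\mathbb E|\Lambda-1|$, where

$$\Lambda=\frac1d\sum_{j\le d}e^{zG_j-z^2/2}.$$

For independent centred variables and $1\le s\le2$, one has $\mathbb E|\sum_j X_j|^s\le2\sum_j\mathbb E|X_j|^s$ (von Bahr and Esseen, 1965). With $s=1+\epsilon$, this gives

$$\mathbb E|\Lambda-1|^{1+\epsilon}\le4d^{-\epsilon}e^{\epsilon(1+\epsilon)z^2/2}\le4d^{-\epsilon^3}\to0.$$

By Lemma 9, the average error over the $d$ problems is at least $1-p-o(1)$. Let $p\downarrow\alpha$.

### Upper bound

We may assume $\alpha>0$. Fix $0<p<\min(\alpha,1)$. Choose $\epsilon\in(0,1/2)$ and an integer $q\ge16$ such that

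$$(1-\epsilon)(1-2/\sqrt q)^2\,\alpha/p>1+\epsilon.\tag{9}$$

All limits below are uniform over the class.

**Step 1: The scan detector.** On a list of at most $K$ arms, take

$$\Psi(y)=\max_j2^{-j/2}\sum_{i\le2^j}y_i.$$

Rounding $m$ down to a power of two loses at most a factor $\sqrt2$ in $\|v\|_{\rm sc}$. Hence

$$m_\Psi(\sqrt n\,v^*)\ge\sqrt{n/2}\,\|v\|_{\rm sc}-\sqrt{2\log(1+\log_2K)}.$$

By Proposition 7, Sieve succeeds with probability $1-o(1)$ whenever $n\|v\|_{\rm sc}^2/\log L\to\infty$.

**Step 2: Many positive arms.** Run Sieve on all arms with budget $\epsilon T/5$. Suppose more than $\bar M=K/\sqrt L$ arms are positive. Then $n\|v\|_{\rm sc}^2\ge c\epsilon T\Delta^2/\sqrt L$, so this run succeeds with probability $1-o(1)$.

**Step 3: Few positive arms.** Draw a uniformly random arc $R$ of $\lceil pK\rceil$ consecutive arms modulo $K$. Pull each of its arms $n'=\lfloor(1-\epsilon)T/|R|\rfloor$ times.

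Consider the intervals $(i2^j,i'2^j]\subseteq R$ with $j\ge0$, $0<i'-i\le q$ and length at most $\bar M$. *Flag* such an interval if the normalised sum of all its samples exceeds $\sqrt{2(1+\epsilon)\log L}$. Let $V$ be the union of the flagged intervals. Run Sieve on $V$ with budget $\epsilon T/5$, returning any arm if $V$ is empty.

Suppose at most $\bar M$ arms are positive. Then $R$ contains them all with probability at least $p-o(1)$. We condition on this event.

The value $\|v\|_{\rm sc}$ is attained on an interval of positive arms, of some length $m$. If $m\le q$, this interval is among those considered. Otherwise choose $j$ with $m/q\le2^j<2m/q$, and trim both ends to multiples of $2^j$. This removes fewer than $4m/q$ arms, whose means sum to at most $2\sqrt{m/q}\,\|v\|_{\rm sc}$.

In both cases, some considered interval has a normalised sum with mean at least $\sqrt{n'}(1-2/\sqrt q)\rho$. By (9), it is flagged with probability $1-o(1)$. In that event $\|v\mathbf 1_V\|_{\rm sc}\ge\rho/2$.

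The flagged intervals that contain a positive arm cover at most $3\bar M$ arms. Any other interval is flagged with probability at most $L^{-1-\epsilon}$, and each arm lies in at most $q^2(1+\log_2K)$ considered intervals. By Markov's inequality, $|V|\le KL^{-\epsilon/2}$ with probability $1-o(1)$.

The batch size of Sieve on $V$ is then at least $c\epsilon L^{\epsilon/2}T/K$. By Step 1, this run succeeds with probability $1-o(1)$.

**Step 4: Conclusion.** The strategy performs both Step 2 and Step 3. At least one of the two outputs is positive with probability at least $p-o(1)$. Split $\epsilon T/5$ pulls between them and keep the one with the larger sample mean. Then run the two monotone searches, with budget $\epsilon T/5$ each.

Since $T\Delta^2/\log K\to\infty$, these last stages add $o(1)$ to the error. So $\limsup e_T^*(\mathcal F_\rho)\le1-p$. Let $p\uparrow\min(\alpha,1)$. ∎
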